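\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\mim}{\rightharpoonup}

\begin{document}

\title{\bf Error Floors for Quasi-Empirical Residual Distribution Functions under Unrestricted Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-empirical residual distribution function of \citet{yang21} replaces the P-P plot when outcomes are discrete. Under a correct model it converges to the diagonal, however few values the outcome takes. We show that discreteness still limits what the curve can establish. Fix a fitted model whose fitted probabilities have densities, and leave the true conditional distribution unrestricted. The minimax weighted $L_2$ error in recovering the population curve then converges to a positive floor, which Yang's function with a triangular kernel attains. For ordinal outcomes with $L+1$ levels, the floor equals $1/2$ under proportional odds, whatever $L$ is. Its largest value has order $L^{-1/2}\log L$ when every two or every three fitted cumulative probabilities have a joint density, and it has order $L^{-1/2}$ when every four do. For Poisson regression with means of order $m$ and a light-tailed continuous design, no procedure at any sample size can certify that the population curve is within $cm^{-1/4}$ of the diagonal, even if the mean is known to be correct. The same order is attained, up to a logarithm, under mild zero inflation driven by a second continuous covariate.
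\end{abstract}

\section{Introduction}\label{sec:intro}

Analysts use residual plots both to reject regression models and to accept them. An actuary who models claim counts, for example, may discard one model because its P-P plot bends away from the diagonal, and adopt another because its plot does not. The second decision presumes that the plotted curve is close to its population counterpart even if the model is wrong. Since the form of the misspecification is unknown, one would like this to hold uniformly over the true distribution.

For continuous outcomes such a guarantee is classical. Given a fitted model, the empirical distribution function of the residuals of \citet{cox68} is within $O_p(n^{-1/2})$ of its population version, uniformly over all true distributions \citep{dkw56}. For discrete outcomes these residuals are not uniform even under the true model. Deviance residuals carry an error governed by the level of discreteness $m$, such as a Poisson mean, and not by the sample size $n$ \citep{pierce86}. The residuals of \citet{dunn96} remove this error by adding noise.

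\citet{yang21} removed it without noise. At each level $s$, her quasi-empirical residual distribution function averages over the observations that have a fitted cumulative probability near $s$. With a continuous covariate and a correct model, it converges to the identity for fixed $m$, whereas the error of order $m^{-1/2}$ in deviance residuals persists. Yang also used the $L_2$ distance from the diagonal to judge adequacy. Other noise-free tools include those of \citet{czado09} and \citet{yang24}, which have different population curves. See \citet{resin26} for the relations among the corresponding notions of calibration.

Can the convergence of Yang's function be made uniform over misspecified models? The closest earlier results concern binary outcomes, for which the function is a calibration curve. There the answer is negative, because a rapidly oscillating regression function cannot be told apart from a smooth one (\citealp{barber20,gupta20,lee23}; \citealp[Theorem 12.5]{angelopoulos24}; \citealp{rossellini25}). These results do not settle the ordinal and count cases. Each observation then contributes to many levels $s$, and its contributions must be monotone, which restricts how the curve can oscillate. We know of no earlier result that locates these cases between the binary and continuous extremes.

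In this paper we identify the error that remains as $n\to\infty$. The fitted model is held fixed, and its fitted probabilities are assumed to have densities. Our contributions are the following. First, the minimax error converges to a positive floor, and Yang's function with a triangular kernel attains this floor exactly. In this sense her method cannot be improved. Second, we bound the floor from below for all such models. For Poisson regression the bound has order $m^{-1/4}$, so an error due to discreteness returns, and it is larger than $m^{-1/2}$. Third, when every $d$ fitted cumulative probabilities have a joint density, the worst floor for ordinal models is given exactly by the best constant in a maximal inequality for $d$-wise independent sums. This yields guarantees for outcomes with many levels that need no smoothness of the true distribution. Lastly, both extremes occur among models with one location parameter. Cumulative link models are as hard to assess as binary ones, however many levels they have, while other such models have arbitrarily small floors.

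Section~\ref{sec:method} defines the floors and states the general results. Section~\ref{sec:exam} applies them to ordinal and count regression, and Section~\ref{sec:conc} discusses limitations. The longer proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{What Does the Curve Estimate under Misspecification?}

Let $(\X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\X,Y)$, where $Y$ takes nonnegative integer values. The distribution of the covariate vector $\X$ and the fitted conditional distribution function $F(k\mid\x)$ are fixed. One may think of $F$ as fitted on separate data. The true conditional distribution function $Q(k\mid\x)$ is arbitrary. Write $F_k=F(k\mid\X)$ and $Q_k=Q(k\mid\X)$, and call the $F_k$ \emph{grid values}.

The curve is inspected on an interval $V\subset(0,1)$. Let
\[
\I=\I(\X)=\{k:F_k\in V\},\qquad N=|\I|,\qquad \nu=\E N .
\]
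For ordinal outcomes with levels $0,\ldots,L$ we take $V=(0,1)$, so that $N=\nu=L$. The following assumption, which expresses the presence of a continuous covariate, is in force throughout.

\begin{assumption}\label{as:one}
We have $0<\nu<\infty$. The distribution of each $F_k$, restricted to $(0,1)$, has a density $f_k$. Almost surely, the values $F_k$, $k\in\I$, are distinct.
\end{assumption}

Let $H(s;\x)$ be the grid value in $(0,1)$ nearest to $s$. With kernel $K$ and bandwidth $\epsilon_n$, Yang's function is
\[
\hat U(s)=\frac{\sum_{i=1}^n K[(H(s;\X_i)-s)/\epsilon_n]\,1[F(Y_i\mid\X_i)\le H(s;\X_i)]}{\sum_{i=1}^n K[(H(s;\X_i)-s)/\epsilon_n]},
\]
where $0/0=0$ and observations with no grid value in $(0,1)$ get no weight. Put $g=\sum_kf_k$ on $V$ and $g=0$ elsewhere, so that $\int g=\nu$. The \emph{population curve} is
\[
U_Q(s)=\frac1{g(s)}\sum_kf_k(s)P_Q(Y\le k\mid F_k=s),
\]
with $U_Q=0$ where $g=0$. We use the inner product $\langle\phi,\psi\rangle=\nu^{-1}\int\phi\psi g$ and its norm $\|\cdot\|$. Then $0\le U_Q\le1$, and for bounded $\phi$,
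\begin{equation}\label{eq:dual}
\nu\langle\phi,U_Q\rangle=\E\sum_{k\in\I}\phi(F_k)Q_k=\E_Q\sum_{k\in\I,\,k\ge Y}\phi(F_k).
\end{equation}
Under the correct model, $U_F(s)=s$ wherever $g>0$. Hence $\|U_Q-U_F\|$ is the distance from the diagonal. The quantity $\nu\|U_Q-U_F\|^2$ has the form of the reliability term in the score decomposition of \citet{hersbach00}; see also \citet{arnold24}.

\subsection{Construction of the Error Floors}

We say that a sequence $Q^j$ \emph{mimics} a conditional distribution function $Q$, written $Q^j\mim Q$, if $\E[h(\X)Q^j_k]\to\E[h(\X)Q_k]$ for every $k$ and every integrable $h$. It is enough to check a countable dense set of bounded $h$. The use of such weak limits to delimit statistical inference goes back to \citet{lecam60}; see also \citet{donoho88}. Below, statistics may use external noise and may depend on $F$ and on the distribution of $\X$.

\begin{lemma}\label{lem:mimic}
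If $Q^j\mim Q$, then $\E_{Q^j}T\to\E_QT$ for every $n$ and every bounded statistic $T$. Moreover, $U_{Q^j}\to U_Q$ weakly with respect to $\langle\cdot,\cdot\rangle$.
\end{lemma}
\begin{proof}
Average out the noise and assume $0\le T\le1$. Let $q^j$ be the mass function of $Q^j$. For fixed $y_1,\ldots,y_n$, the bounded functions $\prod_iq^j(y_i\mid\x_i)$ converge when integrated against products $\prod_ih_i(\x_i)$, and hence against every integrable function. Summing over $y_1,\ldots,y_n$ with Fatou's lemma gives $\liminf\E_{Q^j}T\ge\E_QT$. The same holds for $1-T$. The last claim follows from \eqref{eq:dual} by dominated convergence, since $\sum_kP(k\in\I)<\infty$.
\end{proof}

Thus no sample of a given size separates $Q^j$ from $Q$ when $j$ is large. Their curves, however, need not be close in norm. Define the \emph{estimation floor} and the \emph{certification floor} by
\[
\chi=\sup_{Q}\ \sup_{Q^j\mim Q}\ \limsup_j\|U_{Q^j}-U_Q\|,\qquad
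\rho=\sup_{Q^j\mim F}\ \limsup_j\|U_{Q^j}-U_F\| .
\]
Clearly $\rho\le\chi$. Call a statistic $B$ a \emph{valid bound} at level $\alpha\in(0,1)$ if $P_Q(\|U_Q-U_F\|\le B)\ge1-\alpha$ for all $Q$.

\begin{theorem}\label{th:minimax}
Suppose that Assumption~\ref{as:one} holds.
\begin{enumerate}
\item[(a)] For every $n$, every estimator $\tilde U$ satisfies $\sup_Q\E_Q\|\tilde U-U_Q\|^2\ge\chi^2$.
\item[(b)] Let $K$ be a bounded symmetric density with compact support, and let $\kappa=\sup_t|1-\int K(u)\cos(tu)\,du|$. If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, then $\E_Q\|\hat U-U_Q\|^2\to0$ for each $Q$, and
\[
\limsup_{n\to\infty}\ \sup_Q\E_Q\|\hat U-U_Q\|^2\le\kappa^2\chi^2 .
\]
\item[(c)] For every $n$, every valid bound satisfies $P_F(B\ge\rho)\ge1-\alpha$. For every $r>\rho$ there are valid bounds $B_n$ with $P_F(B_n\le r)\to1$.
\end{enumerate}
\end{theorem}

We always have $\kappa\le2$. For the triangular kernel, whose Fourier transform is nonnegative, $\kappa=1$. With this kernel Yang's function is asymptotically minimax, including the constant. Part (c) says that $\rho$ is the smallest distance from the diagonal that data from a correct model can certify. It remains to find how large the floors are.

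\subsection{A Lower Bound for Every Model}

Let $e(N)$ be the expected maximum of a simple symmetric random walk over times $0,\ldots,N$. Then $e(N)\ge\sqrt{N/8}$, and $e(N)\sim\sqrt{2N/\pi}$ as $N\to\infty$.

\begin{theorem}\label{th:lower}
Under Assumption~\ref{as:one},
\[
\chi\ge\frac{\E\,e(N)}{\nu},\qquad
\rho\ge\frac1{\sqrt2\,\nu}\,\E\Big\{\sum_{k\in\I}\min(F_k,1-F_k)^2\Big\}^{1/2}.
\]
\end{theorem}

Both floors are therefore positive. To see why, attach independent signs to many short subintervals of $V$. Each observation meets $N$ of them, and their sum has order $\sqrt N$. Shifting the outcome according to that sum makes the population curve correlate with the signs at order $N^{-1/2}$. The shifts go unnoticed because different observations meet different signs.

\subsection{Models with Jointly Continuous Grid Values}

The next lemma bounds what any other construction can achieve.

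\begin{lemma}\label{lem:max}
If $Q^j\mim Q$ and $\phi_j=U_{Q^j}-U_Q$, then
\[
\nu\|\phi_j\|^2\le\E\max_{y\ge0}\sum_{k\in\I,\,k\ge y}\phi_j(F_k)+o(1).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mimic}, $\|\phi_j\|^2=\langle\phi_j,U_{Q^j}\rangle+o(1)$. Now apply \eqref{eq:dual}.
\end{proof}

The size of this maximum depends on whether oscillations at different grid values can be coordinated. Joint densities limit such coordination.

\begin{assumption}[Order $d$]\label{as:d}
For all $r\le d$ and $k_1<\cdots<k_r$, the distribution of $(F_{k_1},\ldots,F_{k_r})$, restricted to $V^r$, has a density.
\end{assumption}

Assumption B.2 of \citet{yang21} asks for bounded joint densities of pairs of grid values, and so implies the case $d=2$. Let $C_d(L)$ be the smallest constant such that
\begin{equation}\label{eq:Cd}
\E\max_{0\le y\le L}\sum_{k=y}^{L-1}\xi_k\le C_d(L)\Big(\sum_{k=0}^{L-1}\E\xi_k^2\Big)^{1/2}
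\end{equation}
whenever the $\xi_k$ have mean zero and any $d$ or fewer of them are independent. Put $C_d(0)=0$.

\begin{theorem}\label{th:transfer}
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:one} and \ref{as:d}, $\chi^2\le\E[C_d(N)^2]/\nu$.
\item[(b)] Over ordinal models with levels $0,\ldots,L$ and covariate distributions satisfying these assumptions,
\[
\sup\rho=\sup\chi=C_d(L)/\sqrt L .
\]
The suprema do not change if the densities in Assumption~\ref{as:d} must be smooth with compact support.
\item[(c)] For $L\ge2$, this common value has order $L^{-1/2}\log L$ if $d=2$ or $3$, and order $L^{-1/2}$ if $d\ge4$. It is at most $L^{-1/2}$ if $d\ge L$.
\end{enumerate}
\end{theorem}

Part (c) follows from (b) and known maximal inequalities, chiefly those of \citet{narayanan22}. The theorem has two consequences. First, under the pairwise condition, a large sample from a correct model with many levels does certify that the population curve is near the diagonal, with no assumption on $Q$. Second, the logarithm cannot be removed under the pairwise condition, whereas for $d\ge4$ the bound on $\chi$ in Theorem~\ref{th:lower} has the right order for every ordinal model.

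\subsection{Models with a Single Location Parameter}

If all grid values are functions of one location parameter $\mu$, each pair lies on a curve. Assumption~\ref{as:d} then fails for $d\ge2$ as soon as $P(N\ge2)>0$, and the floor depends on finer features of the model.

\begin{theorem}\label{th:single}
\begin{enumerate}
\item[(a)] Every model satisfying Assumption~\ref{as:one} has
\[
\chi\le\frac12,\qquad \rho^2\le\frac1\nu\int s(1-s)g(s)\,ds .
\]
Both bounds are equalities if $F_k=G(\alpha_k-\mu)$ for fixed thresholds $\alpha_k$, finite or infinite in number, where $G$ is an increasing bijection from $\mathbb R$ onto $(0,1)$ and $\mu=\mu(\X)$ has a density.
\item[(b)] For every $\eta>0$ there is an ordinal model satisfying Assumption~\ref{as:one} with $\chi\le\eta$, in which $F_0,\ldots,F_{L-1}$ are continuous, strictly decreasing functions of a single uniform covariate $\mu$.
\end{enumerate}
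\end{theorem}

The constant curve $\tilde U\equiv1/2$ has error at most $1/2$. For cumulative link models, therefore, no amount of data improves the worst-case error. The reason is that the grid moves by translation on the link scale, so one high frequency can be in phase with all thresholds at once. Part (b) avoids this by means of the monotone expanders of \citet{bourgain13}.

\section{Examples}\label{sec:exam}

\textit{Ordinal outcomes.} Let $\mathrm{logit}\,F_k=\alpha_k-\X^\top\beta_k$ for $k=0,\ldots,L-1$, where $\X$ has a density and $F_0<\cdots<F_{L-1}$ almost surely. Under proportional odds, the $\beta_k$ share a nonzero value, and $\chi=1/2$ for every $L$. If instead any $d$ of the $\beta_k$ are linearly independent, Assumption~\ref{as:d} holds. For $d=4\le L$ the floor $\chi$ then has order $L^{-1/2}$, and for $d=L$,
\[
\sqrt{2/\pi}-o(1)\le\sqrt L\,\chi\le1\qquad(L\to\infty).
\]
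These bounds hold however small the departure from proportionality is.

\medskip
For the count examples, fix $V=[s_L,s_U]$ with $0<s_L<s_U<1$. Let $\lambda=me^W$, where $W$ is a fixed function of $\X$ and $m$ sets the level of discreteness.

\medskip
\textit{Poisson outcomes.} Here the lower bound survives two restrictions on the truth. Let $\mathcal Q_m$ consist of those $Q$ whose conditional mean is exactly $\lambda$ and whose probabilities are at most twice the fitted ones. We state the result for the unweighted distance used in Yang's data analysis,
\[
\Delta(Q)=\Big\{\int_{\{g>0\}}(U_Q(s)-s)^2\,ds\Big\}^{1/2}.
\]

\begin{corollary}\label{cor:pois}
Let $F$ be Poisson with mean $\lambda$, and let $W$ have a density bounded by a multiple of $e^{-|w|}$. There is $c>0$ such that, for all large $m$, some sequence $Q^j\in\mathcal Q_m$ mimics $F$ and has $\Delta(Q^j)\ge cm^{-1/4}$. Consequently, for every $n$:
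\begin{enumerate}
\item[(i)] no test of $Q=F$ has worst-case power above its size against $\{Q\in\mathcal Q_m:\Delta(Q)\ge cm^{-1/4}\}$;
\item[(ii)] if $P_Q(\Delta(Q)\le B)\ge1-\alpha$ for all $Q\in\mathcal Q_m$, then $P_F(B\ge cm^{-1/4})\ge1-\alpha$.
\end{enumerate}
\end{corollary}

The design condition covers Yang's simulations, in which $W=2X_1+X_2$ with $X_1$ normal and $X_2$ binary. Every $Q\in\mathcal Q_m$ has the correct mean, so the population Poisson score equations have the same solution under $Q$ as under $F$. The corollary thus applies equally when the coefficients are estimated from the sample.

\medskip
\textit{Zero inflation.} A second continuous parameter gives a nearly matching upper bound.

\begin{corollary}\label{cor:zip}
Let $F$ be zero-inflated Poisson with Poisson mean $\lambda$ and excess zero probability $\pi=\pi(\X)$. Suppose that $(\pi,W)$ has a joint density, $\E e^{W/2}<\infty$, and $\pi\le\pi_0$ for a constant $\pi_0<s_L$. Then there are $c,C>0$ such that, for all large $m$,
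\[
cm^{-1/4}\le\rho\le\chi\le Cm^{-1/4}\log m .
\]
\end{corollary}

\textit{Geometric outcomes.} Large counts alone do not make the floor small. The negative binomial model with size one has $1-F_k=\{\lambda/(1+\lambda)\}^{k+1}$. It is a cumulative link model with $G(t)=1-\exp(-e^t)$, $\alpha_k=\log(k+1)$ and $\mu=-\log\log(1+1/\lambda)$. Hence $\chi=1/2$ whenever $W$ has a density and $0<\nu<\infty$, regardless of $m$.

\section{Conclusions}\label{sec:conc}

We studied how accurately the population version of the quasi-empirical residual distribution function can be recovered when misspecification is unrestricted. A positive error remains at every sample size, and Yang's function with a triangular kernel has the smallest possible limiting error. This error is small when there are many grid values and pairs of them are jointly continuous. It is as large as possible for cumulative link models. None of this conflicts with consistency under a fixed true distribution.

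The results have some limitations. First, for plain Poisson regression we have only a lower bound on the size of the floor. Theorem~\ref{th:minimax} shows that Yang's function attains the floor, but we do not know whether it tends to zero as $m\to\infty$. By Theorem~\ref{th:single}, monotonicity in the location parameter cannot decide this. Second, a logarithmic gap remains for zero-inflated models. Third, the upper bounds treat the fitted model as fixed and give no rate of approach to the floor. Lastly, the least favorable alternatives oscillate more quickly as $n$ grows. An analyst may exclude them by a smoothness assumption, and our results show when a claim of adequacy depends on doing so.

\begin{appendices}
\section{Proofs of the Theoretical Results}

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms with respect to Lebesgue measure.

\subsection{Proof of Theorem~\ref{th:minimax}}

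\textit{Part (a).} We may truncate $\tilde U$ to $[0,1]$. Let $Q^j\mim Q$ and $\phi_j=U_{Q^j}-U_Q$. For any orthogonal projection $\Pi$ of finite rank,
\begin{align*}
\|\tilde U-U_{Q^j}\|^2&\ge\|\phi_j\|^2-2\langle\tilde U-U_Q,\phi_j\rangle\\
&\ge\|\phi_j\|^2-2\|\Pi\phi_j\|-2\|(I-\Pi)(\tilde U-U_Q)\| .
\end{align*}
By Lemma~\ref{lem:mimic}, $\|\Pi\phi_j\|\to0$, and the expectation of the last norm under $Q^j$ tends to its expectation under $Q$. That expectation tends to zero as $\Pi$ increases to the identity. Hence the maximal risk is at least $\limsup\|\phi_j\|^2$.

\medskip
\textit{Part (b).} Write $\epsilon=\epsilon_n$ and $K_\epsilon=\epsilon^{-1}K(\cdot/\epsilon)$. Define
\begin{align*}
w_s&=K_\epsilon(H(s;\X)-s),& z_s(y)&=w_s1[F(y\mid\X)\le H(s;\X)],\\
w_s^*&=\sum_{k\in\I}K_\epsilon(F_k-s),& z_s^*(y)&=\sum_{k\in\I}K_\epsilon(F_k-s)1(y\le k),
\end{align*}
and $D_\epsilon=\int_V\{|w_s-w_s^*|+\max_y|z_s(y)-z^*_s(y)|\}\,ds$. Almost surely, the grid values in $V$ are finite in number and distinct, and the other grid values in $(0,1)$ are bounded away from $V$. So $D_\epsilon=0$ for small $\epsilon$. As $s$ ranges over $V$, $H(s;\X)$ takes at most $N+2$ values. Hence $\int_Vw_s\,ds\le N+2$ and $D_\epsilon\le4N+4$, and therefore $\E D_\epsilon\to0$.

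Let $\bar w$ and $\bar z$ be the sample means of $w_s$ and $z_s(Y)$, so that $\bar z=\hat U\bar w$. Their standard deviations have integrals over $V$ of at most $\{(\nu+2)\sup K/(n\epsilon)\}^{1/2}$. Also $\E w^*_s=(K_\epsilon*g)(s)$ and $\E_Qz_s^*(Y)=(K_\epsilon*(gU_Q))(s)$. It follows that, uniformly in $Q$,
\[
\E_Q\int_V|\bar w-g|\to0,\qquad \E_Q\int_V|\bar z-K_\epsilon*(gU_Q)|\to0 .
\]
For $p=1,2$ and $g_p=g^{1/p}$, Minkowski's inequality gives
\begin{equation}\label{eq:comm}
\sup_Q\|K_\epsilon*(g_pU_Q)-g_p\,(K_\epsilon*U_Q)\|_p\le\int K_\epsilon(t)\|g_p(\cdot-t)-g_p\|_p\,dt\to0 .
\end{equation}
Since $g\hat U=\bar z+\hat U(g-\bar w)$ and $|\hat U-K_\epsilon*U_Q|\le1$, the case $p=1$ yields $\sup_Q\E_Q\|\hat U-K_\epsilon*U_Q\|^2\to0$. With $u_Q=(g/\nu)^{1/2}U_Q$, the case $p=2$ then yields
\[
\E_Q\|\hat U-U_Q\|^2=\|K_\epsilon*u_Q-u_Q\|_2^2+o(1)
\]
uniformly in $Q$. For fixed $Q$ the right side tends to zero.

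Now take any sequence $Q^n$. We may set $Q^n_k=1$ for all $k$ exceeding every element of $\I$, since this does not change $U_{Q^n}$. By weak-star compactness and diagonal extraction, every subsequence has a further subsequence along which each $Q^n_k$ converges weak-star. The limit $Q$ is nondecreasing in $k$ and eventually equal to one, so $Q^n\mim Q$. By Plancherel's identity,
\[
\|K_\epsilon*u_{Q^n}-u_{Q^n}\|_2\le\|K_\epsilon*u_Q-u_Q\|_2+\kappa\|U_{Q^n}-U_Q\| .
\]
The upper limit of the right side is at most $\kappa\chi$.

\medskip
\textit{Part (c).} For $r<\rho$, choose $Q^j\mim F$ with $\|U_{Q^j}-U_F\|\ge r$. Then $P_F(B\ge r)=\lim P_{Q^j}(B\ge r)\ge1-\alpha$. Let $r\uparrow\rho$.

Now let $r>\rho$. Enumerate the pairs $(h_l,k_l)$ formed from a countable dense set of bounded functions and the nonnegative integers. For some integer $a$, the inequalities $|\E[h_l(\X)(Q_{k_l}-F_{k_l})]|\le2/a$, $l\le a$, imply $\|U_Q-U_F\|\le r$. Otherwise the counterexamples for $a=1,2,\ldots$ would mimic $F$ and give $\rho\ge r$. Put $B_n=r$ if the sample means of $h_l(\X)\{1(Y\le k_l)-F_{k_l}\}$, $l\le a$, all lie in $[-1/a,1/a]$, and $B_n=1$ otherwise. By Chebyshev's inequality, $B_n$ is valid for all large $n$ and $P_F(B_n=r)\to1$. For the remaining $n$, use $B_n=1$. \qed

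\subsection{Proof of Theorem~\ref{th:lower}}

Let $\sigma=(\sigma_k)$ be independent symmetric signs, independent of $\X$.

\begin{lemma}\label{lem:plant}
Let $R(k\mid\x,\sigma)$ be a distribution function in $k$ that depends measurably on $\x$ and $(\sigma_l)_{l\in\I(\x)}$. Let $Q(k\mid\x)=\E R(k\mid\x,\sigma)$. There are step functions $\phi_j$ with values $\pm1$ such that, with $\sigma^j_l(\x)=\phi_j(F(l\mid\x))$, the distributions $Q^j(k\mid\x)=R(k\mid\x,\sigma^j(\x))$ mimic $Q$ and
\[
\nu\langle\phi_j,U_{Q^j}-U_Q\rangle\to\E\sum_{k\in\I}\sigma_kR(k\mid\X,\sigma).
\]
\end{lemma}
\begin{proof}
Let $\phi_j$ take independent random signs on $j$ equal subintervals of $(0,1)$. Consider $\Psi(\x,\sigma)$ that depends only on $\x$ and $(\sigma_l)_{l\in\I(\x)}$, with $|\Psi|$ bounded by an integrable function of $\x$. By Assumption~\ref{as:one}, for almost every pair $(\x,\x')$, all their grid values in $V$ are distinct. For large $j$ these values lie in different subintervals. Then $\Psi(\x,\sigma^j(\x))-\E\Psi(\x,\sigma)$ and its analogue at $\x'$ are independent with mean zero. Writing a square as a double integral and using dominated convergence, we obtain
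\[
\int\Psi(\x,\sigma^j(\x))\,dP_{\X}(\x)\to\E\Psi(\X,\sigma)\quad\text{in mean square.}
\]
Apply this to $h(\x)R(k\mid\x,\sigma)$, for all $k$ and a countable dense set of bounded $h$, and to $\sum_{k\in\I(\x)}\sigma_k\{R(k\mid\x,\sigma)-Q(k\mid\x)\}$. Along a subsequence all these limits hold almost surely. Fix one such realization and use \eqref{eq:dual}.
\end{proof}

Note that $\|\phi_j\|=1$. To bound $\chi$, let $R$ be the point mass at the smallest $y$ maximizing $\sum_{k\in\I,\,k\ge y}\sigma_k$. The limit in the lemma is then $\E\,e(N)$.

To bound $\rho$, let $a_k=A(F_k)$, where $A$ is $1$-Lipschitz, vanishes at $0$ and $1$, and may depend on $\X$. Then $F_k\pm a_k$ are distribution functions whose probabilities are at most twice those of $F$. Take
\[
R(k\mid\X,\sigma)=F_k+a_k\,\mathrm{sign}\Big(\sum_{l\in\I}a_l\sigma_l\Big),
\]
with $\mathrm{sign}(0)=0$, so that $Q=F$. By Khintchine's inequality with the constant of \citet{szarek76},
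\begin{equation}\label{eq:khin}
\lim_j\int\phi_j(U_{Q^j}-U_F)g=\E\Big|\sum_{k\in\I}a_k\sigma_k\Big|\ge\E\Big(\frac12\sum_{k\in\I}a_k^2\Big)^{1/2}.
\end{equation}
The choice $A(s)=\min(s,1-s)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:transfer}}

\textit{Part (a).} Let $Q^j\mim Q$ and $\phi_j=U_{Q^j}-U_Q$, and pass to a subsequence on which $\|\phi_j\|$ tends to its upper limit $t$. Put $\xi^j_k=\phi_j(F_k)1(k\in\I)$. The sequences $\xi^j$ lie in the compact space $[-1,1]^{\mathbb N}$, so along a further subsequence $(\X,\xi^j)$ converges in distribution to some $(\X,\xi)$. The distribution of $\X$ does not depend on $j$. Approximating $h$ in mean by bounded continuous functions therefore gives
\begin{equation}\label{eq:stable}
\E[h(\X)\psi(\xi^j)]\to\E[h(\X)\psi(\xi)]
\end{equation}
for all bounded measurable $h$ and continuous $\psi$.

We claim that, given $\X$, the variables $\xi_k$, $k\in\I$, have mean zero and are $d$-wise independent. This is an elementary instance of compensated compactness \citep{tartar79}. For the mean, let $h_k(s)=\E[h(\X)\mid F_k=s]$. Then $\E[h(\X)\xi_k^j]=\nu\langle\phi_j,h_kf_k/g\rangle\to0$ by Lemma~\ref{lem:mimic}.

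For independence, fix distinct $k_1,\ldots,k_r$ with $r\le d$, and monomials $\psi_1,\ldots,\psi_r$. Along a further subsequence, each $\psi_l\circ\phi_j$ converges weak-star in $L_\infty(V)$ to some $b_l$. Then $\prod_l\psi_l(\phi_j(s_l))$ converges weak-star in $L_\infty(V^r)$ to $\prod_lb_l(s_l)$. Let $h$ be bounded and vanish unless $k_1,\ldots,k_r\in\I$. By Assumption~\ref{as:d}, the signed measure $\E[h(\X)1\{(F_{k_1},\ldots,F_{k_r})\in\cdot\}]$ has an integrable density on $V^r$. Hence \eqref{eq:stable} gives
\[
\E\Big[h(\X)\prod_l\psi_l(\xi_{k_l})\Big]=\E\Big[h(\X)\prod_lb_l(F_{k_l})\Big].
\]
The same argument with one index shows that $b_l(F_{k_l})=\E[\psi_l(\xi_{k_l})\mid\X]$ on $\{k_l\in\I\}$. So all conditional mixed moments factorize almost surely. The variables are bounded, and the claim follows.

Split according to the countably many values of $\I$, apply \eqref{eq:stable} on each, and use domination by $N$. This gives $\nu t^2=\E\sum_{k\in\I}\xi_k^2$ and, with Lemma~\ref{lem:max},
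\begin{align*}
\nu t^2\le\E\max_y\sum_{k\in\I,\,k\ge y}\xi_k
&\le\E\Big[C_d(N)\Big\{\sum_{k\in\I}\E(\xi_k^2\mid\X)\Big\}^{1/2}\Big]\\
&\le\{\E C_d(N)^2\}^{1/2}(\nu t^2)^{1/2}.
\end{align*}
Thus $t^2\le\E[C_d(N)^2]/\nu$.

\medskip
\textit{Part (b).} Fix $c<C_d(L)$. By (a), it suffices to construct a model with $\rho\ge c/\sqrt L$. Choose centered, $d$-wise independent $\xi_0,\ldots,\xi_{L-1}$ with $\sum\E\xi_k^2\le1$ for which the left side of \eqref{eq:Cd} exceeds $c$.

We first discretize them. Randomized probability integral transforms with independent noise express each $\xi_k$ as a function of a uniform variable $W_k$, and the $W_k$ are $d$-wise independent. For an integer $b\ge2$ let $D_k=\lfloor bW_k\rfloor$. As $b\to\infty$, $\E(\xi_k\mid D_k)\to\xi_k$ in mean square. We may therefore assume that $\xi_k=\psi_k(D_k)$, where the coordinates of $D=(D_k)$ are $d$-wise independent and uniform on $\{0,\ldots,b-1\}$.

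Let $Y^*$ be a maximizing index in \eqref{eq:Cd}, replaced with small probability by an independent uniform draw from $\{0,\ldots,L\}$. The numbers $t_k=P(Y^*\le k)$, $k<L$, then increase strictly inside $(0,1)$, and $\E\sum_k\xi_k1(Y^*\le k)>c$. Let $R$ be the randomized probability integral transform of $Y^*$. It is uniform, and $1(Y^*\le k)=1(R\le t_k)$ almost surely. Choose $\delta>0$ such that the intervals $J_k=[t_k-\delta,t_k+\delta]$ are disjoint subsets of $(0,1)$ and
\begin{equation}\label{eq:gain}
\E\sum_k\xi_k1(R\le s_k)>c\qquad\text{whenever }s_k\in J_k\text{ for all }k.
\end{equation}

Let $D^1,D^2,\ldots$ be independent copies of $D$, independent of $(D,R)$, and set $Z_k=\sum_{j\ge1}b^{-j}D^j_k$. The $Z_k$ are uniform and $d$-wise independent, although their full joint distribution may be singular. Let $X_k$ be a strictly increasing transform of $Z_k$ with a smooth density supported on $[-1,1]$. Define the model by
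\[
\mathrm{logit}\,F_k=\mathrm{logit}\,t_k-\delta X_k,\qquad k=0,\ldots,L-1 .
\]
Then $F_k\in J_k$, and both assumptions hold with smooth, compactly supported densities.

Almost surely $F_k$ determines all digits $D^j_k$. Since the $J_k$ are disjoint, there is one function $\phi_j$ with $\phi_j(F_k)=\psi_k(D^j_k)$ for all $k$, and $\|\phi_j\|^2\le1/L$. Put $T(s\mid v)=P(R\le s\mid D=v)$ and $Q^j_k=T(F_k\mid D^j)$. A bounded function of $\X$ can be approximated in mean by a function of finitely many digits. Hence $\E\Psi(\X,D^j)\to\E\Psi(\X,D)$ for all bounded measurable $\Psi$. Because $\E T(s\mid D)=s$, this shows that $Q^j\mim F$. It also gives
\begin{align*}
L\langle\phi_j,U_{Q^j}-U_F\rangle&=\E\sum_k\psi_k(D^j_k)\{T(F_k\mid D^j)-F_k\}\\
&\to\E\sum_k\xi_k1(R\le F_k),
\end{align*}
which exceeds $c$ by \eqref{eq:gain}. By the Cauchy--Schwarz inequality, $\rho\ge c/\sqrt L$.

\medskip
\textit{Part (c).} The constant $C_d(L)$ is nonincreasing in $d$ and nondecreasing in $L$. Independent signs show that $C_d(L)\ge8^{-1/2}$. Let $M$ be the largest absolute partial sum of $L$ centered variables with total variance one. We use three known facts.
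\begin{itemize}
\item For uncorrelated variables, $\E M^2\le(2+\log_2L)^2$. This is the Rademacher--Menshov inequality \citep[see][]{kashin89}.
\item For $4$-wise independent variables, $P(M\ge t)\le A/t^2$ with an absolute constant $A$ \citep{narayanan22}.
\item For $L$ a large power of $4$, there are $3$-wise independent symmetric variables with values $\pm L^{-1/2}$ and $\E M\ge a\log L$, with an absolute constant $a>0$ \citep{narayanan22}.
\end{itemize}
The first gives $C_2(L)\le2+\log_2L$, and the second gives $C_4(L)\le2\sqrt A$. Since $M$ is at most the sum of two one-sided maxima, the third gives $C_3(L)\ge(a/2)\log L$ for those $L$, and monotonicity extends the order to all $L$.

For independent variables, $C_L(L)\le1$ is an inequality of \citet{dubins88}. Indeed, the maximum in \eqref{eq:Cd} is $M_L$, where $M_0=0$ and $M_{k+1}=(M_k+\xi_k)^+$, so that $\E M_{k+1}^2\le\E M_k^2+\E\xi_k^2$. \qed

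\subsection{Proof of Theorem~\ref{th:single}}

\textit{Part (a).} If $Q^j\mim Q$, weak convergence gives
\begin{equation}\label{eq:binary}
\|U_{Q^j}-U_Q\|^2=\langle U_Q,1-U_Q\rangle-\langle U_{Q^j},1-U_{Q^j}\rangle+o(1).
\end{equation}
The subtracted term is nonnegative, which proves both upper bounds.

For equality, take $Q=F$ in the case of $\rho$. In the case of $\chi$, take $Q_k=1$ if $k$ exceeds every element of $\I$, and $Q_k=1/2$ otherwise. In both cases $Q_k=U_Q(F_k)$ for $k\in\I$, almost surely. By Dirichlet's theorem on simultaneous approximation, there is $\omega_j\ge j$ such that $\omega_j\alpha_k$ is within $1/j$ of an integer for all thresholds with $k\le j$. With $\mathrm{fr}$ denoting the fractional part, set
\[
R_j=\mathrm{fr}(-\omega_j\mu),\qquad Q^j_k=1(R_j\le Q_k),\qquad u_j(s)=1\big[\mathrm{fr}(\omega_jG^{-1}(s))\le U_Q(s)\big].
\]
By the Riemann--Lebesgue lemma, $\E[h(\X)e^{2\pi ilR_j}]\to0$ for integrable $h$ and integers $l\ne0$. So, jointly with any finite collection of functions of $\X$, $R_j$ converges in distribution to an independent uniform variable. Hence $Q^j\mim Q$.

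For $k\in\I$ with $k\le j$, we have $u_j(F_k)=Q^j_k$ unless $R_j$ is within $1/j$ of $0$, $Q_k$ or $1$. For each $k$ this has probability tending to zero. By \eqref{eq:dual} with $\phi=\mathrm{sign}(U_{Q^j}-u_j)$ and dominated convergence,
\[
\int|U_{Q^j}-u_j|\,g\le\E\sum_{k\in\I}|Q^j_k-u_j(F_k)|\to0 .
\]
Since $u_j$ takes only the values $0$ and $1$, the subtracted term in \eqref{eq:binary} tends to zero.

\medskip
\textit{Part (b).} Identify the real projective line with $\mathbb R/\mathbb Z$ through the angle. For $\gamma\in SL_2(\mathbb R)$, the operator $P_\gamma\phi=\sqrt{\gamma'}\,(\phi\circ\gamma)$ is unitary on $L_2(\mathbb R/\mathbb Z)$. We use the restricted spectral gap theorem of \citet{bourgain13}, in the form given by \citet[Corollary C]{boutonnet17}:
\begin{quote}
Every neighborhood of the identity contains a finite set $T$ such that $(2|T|)^{-1}\sum_{\gamma\in T}(P_\gamma+P_{\gamma^{-1}})$ has norm at most $1/2$ on the orthogonal complement of some finite-dimensional subspace.
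\end{quote}
For an operator $A$, let $\|A\|_e$ be the supremum of $\limsup\|A\phi_j\|_2$ over weakly null sequences in the unit ball. This seminorm is submultiplicative and at most the operator norm. Let $P_S$ be the average of $P_\gamma$ over a finite set $S$. For $S=T\cup T^{-1}$, each weight in the quoted average is at most $2/|S|$. Thus $P_S$ is half that average plus half an average of unitary operators, and $\|P_S\|_e\le3/4$.

Fix $\delta>0$ and $r$ with $(3/4)^r\le\delta$. Choose such sets $S_1,\ldots,S_r$ in successively smaller neighborhoods, so that the products $\gamma=\gamma_1\cdots\gamma_r$ with $\gamma_l\in S_l$ are distinct maps, send $[1/4,3/4]$ into $(0,1)$, and satisfy $|1-(\gamma')^{-1/2}|\le\delta$. Let $S$ be the set of these products. Then $\|P_S\|_e\le\delta$, so the operator $A\phi=|S|^{-1}\sum_{\gamma\in S}\phi\circ\gamma$ has $\|A\|_e\le2\delta$.

Let $\mu$ be uniform on $[1/4,3/4]$, take an integer $b\ge1/\delta$, and let $F_0,\ldots,F_{L-1}$ be the $L=b|S|$ numbers
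\[
(l-\gamma(\mu))/b,\qquad l=1,\ldots,b,\quad\gamma\in S,
\]
in increasing order. Order statistics of continuous, strictly decreasing functions are again such functions. Distinct projective maps agree at no more than two points, and each $\gamma(\mu)$ has a density. So Assumption~\ref{as:one} holds.

Let $\phi_j$ be as in Lemma~\ref{lem:max}. These functions are bounded by one and vanish where $g=0$, so they are also weakly null for Lebesgue measure. The same holds for $\phi_{j,l}(t)=\phi_j((l-t)/b)$, $0<t<1$. Grid values with the same $l$ form a consecutive block, and a sum over $k\ge y$ consists of complete blocks and at most one incomplete block. Therefore
\[
L\|\phi_j\|^2\le|S|+|S|\sum_{l=1}^b\E|A\phi_{j,l}(\mu)|+o(1).
\]
Since $\E|A\phi_{j,l}(\mu)|\le\sqrt2\|A\phi_{j,l}\|_2$, we get $\chi^2\le1/b+2\sqrt2\,\delta\le4\delta$. Take $\delta=\eta^2/4$. \qed

\subsection{Proofs of the Corollaries}

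Let $P_k(\lambda)$ and $p_k(\lambda)$ be the Poisson distribution and mass functions. Constants $c,C>0$ do not depend on $m$ and may change from line to line. By the central limit theorem, as $\lambda\to\infty$,
\begin{equation}\label{eq:count}
\lambda^{-1/2}\,\#\{k:a\le P_k(\lambda)\le b\}\to\Phi^{-1}(b)-\Phi^{-1}(a),
\end{equation}
uniformly over $a\le b$ in compact subsets of $(0,1)$, where $\Phi$ is the standard normal distribution function.

\begin{proof}[Proof of Corollary~\ref{cor:pois}]
We first bound $g$. The solution $\lambda_k$ of $P_k(\lambda)=s$ is the $(1-s)$-quantile of a gamma distribution with shape $k+1$. Thus $\lambda_k=k+O(\sqrt k)$ uniformly in $s\in V$. By Stirling's formula for large $k$ and continuity for the others,
\[
c\le\lambda_k/(k+1)\le C,\qquad \lambda_kp_k(\lambda_k)\ge c\sqrt{k+1}.
\]
Let $f_W$ be the density of $W$. Since $P_k'=-p_k$, for $m\ge1$,
\[
g(s)=\sum_{k\ge0}\frac{f_W(\log(\lambda_k/m))}{\lambda_kp_k(\lambda_k)}\le C\sum_{k\ge1}\frac{\min(k/m,m/k)}{\sqrt k}\le C\sqrt m .
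\]
Together with \eqref{eq:count}, this verifies Assumption~\ref{as:one} for large $m$.

Let $A_1$ and $A_2$ be the tent functions with slopes $\pm1$ on the left and right halves of $V$, and let $S_l=\sum_kA_l(F_k)$. By \eqref{eq:count} there is $\lambda_0$ such that $S_1,S_2\ge c\sqrt\lambda$ and $N\le C\sqrt\lambda$ for $\lambda\ge\lambda_0$. In \eqref{eq:khin} take
\[
A=\min(S_1,S_2)\,(A_1/S_1-A_2/S_2)
\]
if $\lambda\ge\lambda_0$, and $A=0$ otherwise. This function is $1$-Lipschitz and $\sum_ka_k=0$. The mean under $Q^j$ is $\sum_k(1-Q^j_k)=\lambda$, so $Q^j\in\mathcal Q_m$. For $\lambda\ge\lambda_0$,
\[
\sum_ka_k^2\ge\Big(\sum_k|a_k|\Big)^2\Big/N=4\min(S_1,S_2)^2/N\ge c\sqrt\lambda .
\]
So the right side of \eqref{eq:khin} is at least $cm^{1/4}$ for large $m$. The integral on its left side is at most $C\sqrt m\,\Delta(Q^j)$. After dropping finitely many $j$, we have $\Delta(Q^j)\ge cm^{-1/4}$. Statements (i) and (ii) follow from Lemma~\ref{lem:mimic}.
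\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zip}]
Here $1-F_k=(1-\pi)(1-P_k(\lambda))$. For $k<l$, the ratio $(1-P_l)/(1-P_k)$ is analytic in $\lambda$, with limit $0$ at zero and $1$ at infinity. Its derivative therefore vanishes only on a discrete set. Consequently $(\pi,\lambda)\mapsto(\log(1-F_k),\log(1-F_l))$ has a nonzero Jacobian almost everywhere, and $(F_k,F_l)$ has a density.

Next, $F_k\in V$ exactly when $P_k(\lambda)$ lies between $(s_L-\pi)/(1-\pi)$ and $(s_U-\pi)/(1-\pi)$. This interval has length at least $s_U-s_L$ and lies in $[s_L-\pi_0,s_U]$. By \eqref{eq:count}, $N\le C(1+\sqrt\lambda)$ always, and $N\ge c\sqrt\lambda$ for large $\lambda$. Hence, for large $m$, both assumptions hold with $d=2$, and
\[
c\sqrt m\le\nu\le C\sqrt m,\qquad \E\sqrt N\ge cm^{1/4},\qquad \E C_2(N)^2\le C(\log m)^2 .
\]
Theorems~\ref{th:lower} and \ref{th:transfer}(a) give the result.
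\end{proof}
\end{appendices}

\end{document}
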